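\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\eps{\varepsilon}
\def\1{\mathbf 1}
\def\Xb{\overline X}
\DeclareMathOperator{\Var}{Var}

\title{Mean-field limit under a noisy broadcast of the total load: a worst-case logarithmic threshold for collusion in demand side management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the demand side management game of Alasseur, Campi, Dumitrescu and Zeng when the $n$ consumers have private demands and see their total load through $m$ public readings, with Gaussian errors of standard deviation $\sigma$. Let $\kappa=\frac m2\log(1+\sigma^{-2})$ be the capacity of the channel from one consumer to the public. Assume bounded demands and controls, smooth convex costs which are strongly convex in the control, and nondecreasing locally Lipschitz tariffs. We prove that \emph{every} $\eps$-Nash equilibrium differs from the mean-field equilibrium by at most $Ce^{C\kappa}(\eps+m\log n/n)$ in mean square. The mean-field limit can therefore hold even when a single consumer's deviation is detectable. The exponential factor is necessary. In a linear-quadratic example with fixed $\sigma\le1/50$, large $n$ and even $m\le n^{1/4}$, some \emph{exact} equilibrium has mean square error at least $c\min(1,e^{\kappa/10}/n)$. For $\sigma\ge1/50$ and large $n$ and $\kappa$, the example has collusive $e^{-c\kappa}$-Nash equilibria. At a fixed noise level, the worst-case threshold is thus $\kappa\asymp\log n$ for $O(1/n)$-Nash equilibria, and also for exact equilibria if $\sigma\le1/50$.
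\medskip

\noindent{\bf Keywords:} demand side management, mean-field games of controls, closed-loop equilibria, private information, collusion, channel capacity.
\end{abstract}

\section{Introduction}

An aggregator who sells an interruptible load contract promises that the total consumption of its clients will move by an agreed amount, at times which are not known in advance. Alasseur, Campi, Dumitrescu and Zeng \cite{ACDZ} proposed to obtain this form of demand side management (DSM) through tariffs alone. Each client pays a real-time price and, while the contract is active, a divergence penalty, both depending on the average consumption. They characterised the equilibrium of the resulting mean-field game (MFG) and showed that suitable tariffs make it optimal for a planner. In the linear-quadratic case they derived from it an approximate open-loop Nash equilibrium for $n$ players.

Decentralisation also needs the converse: the consumers should have no equilibrium far from this one. The difficulty is that a real-time price, or a report on the progress of the contract, reveals the total load. Consumers who see it can discipline one another, and they have a motive, since a joint cut in demand lowers the price. We ask how much can be published before the mean-field prediction fails.

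\medskip
\textbf{A DSM game with a public broadcast.} We keep the cost structure of \cite{ACDZ}, with common noise, jumps and random activations. Each consumer observes her own noise and the common noise. The total metered load is published $m$ times, each time with an independent $\mathcal N(0,\sigma^2)$ error. The error on the \emph{average} load is therefore only $\sigma/n$. Strategies may depend on the readings in any measurable, nonanticipative way. The relevant parameter turns out to be
\begin{equation}\label{kappa}
\kappa=\frac m2\log\Big(1+\frac1{\sigma^2}\Big),
\end{equation}
the Shannon capacity of $m$ uses of a Gaussian channel with unit input power. It measures how much one consumer can tell the others through her meter.

\paragraph{Literature review.}
MFG theory originates in \cite{LL,HMC}. Convergence of closed-loop equilibria was proved with the master equation in \cite{CDLL} and by compactness in \cite{Lacker}. For interaction through the controls, see Djete \cite{Djete} and, for rates, Possama\"i and Tangpi \cite{PT} and Jackson and M\'esz\'aros \cite{JM}. In these works the players observe each other's states, and each control is masked by its own nondegenerate noise. Lam and M\'esz\'aros \cite{LM} treat players who observe only their own state. In our model the controlled state has no noise, and all controls enter one public signal directly.

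The closest results are the anti-folk theorems for repeated games of Green \cite{Green}, Sabourian \cite{Sab}, Fudenberg, Levine and Pesendorfer \cite{FLP}, and Pai, Roth and Ullman \cite{PRU}. They rest on the influence of a typical player tending to zero. Here the signal has this property when $\kappa\to0$, whereas we allow $\kappa\to\infty$. Sugaya and Wolitzky \cite{SW} relate cooperation to channel capacity in a different setting: they compare per-capita capacity with the discount rate, in infinitely repeated games with independent noise on each player.

\paragraph{Main contributions.}
Let $D(\alpha)^2$ be the mean square distance, per consumer, from a strategy profile $\alpha$ to the MFG equilibrium.

\emph{Convergence of all equilibria.} Under the boundedness, regularity, convexity and monotonicity conditions of Assumption \ref{ass}, every $\eps$-Nash equilibrium satisfies
\[
D(\alpha)^2\le Ce^{C\kappa}\Big(\eps+\frac{m\log n}{n}\Big)
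\]
(Theorem \ref{main}). Equilibria with $\eps=O(1/n)$ exist. For fixed $\sigma$ they all converge when $\kappa\le c\log n$ with $c$ small. With marginal-cost tariffs they are then all asymptotically optimal for the aggregator (Corollary \ref{cor}). The proof compares the equilibrium with an MFG restarted at each reading, and an entropy bound shows that privately informed consumers can implement the restarted solution.

\emph{Collusion above the threshold.} In a linear-quadratic example with fixed $\sigma\le1/50$ and even $m\le n^{1/4}$, exact Nash equilibria stay away from the MFG once $\kappa\ge10\log n$ (Theorem \ref{exact}). Private demands create two signalling equilibria whose costs differ by a vanishing amount, and each earlier reading multiplies this difference. The amplification follows the idea of Beno\^it and Krishna \cite{BK}, with the trigger tests of Green and Porter \cite{GP}; see also \cite{HR}. That a little private information can sustain cooperation over a finite horizon goes back to \cite{KMRW}. For $\sigma\ge1/50$ and large $n$ and $\kappa$, we construct collusive $e^{-c\kappa}$-Nash equilibria (Theorem \ref{approx}), in the spirit of Radner \cite{Radner}.

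The threshold is a worst case over the class of models. Boundedness excludes the geometric Brownian demands used in the explicit solution of \cite{ACDZ}. We do not determine the threshold for exact equilibria when $\sigma$ is large.

\paragraph{Organization of the paper.}
Section 2 defines the game. Section 3 treats the MFG and proves the convergence theorem. Section 4 constructs the collusive equilibria.

\section{The Model}

Fix $T>0$ and $n\ge2$. The common noise is a filtered probability space $(\Omega^0,(\mathcal F^0_t),\P^0)$. The private noises $(\Omega^i,(\mathcal F^i_t),\P^i)$, $1\le i\le n$, are copies of a second one, and $(\Omega,\P)$ is the product. These spaces are arbitrary. They may carry Brownian motions, jumps, forecasts and randomisation devices.

Consumer $i$ has natural demand $Q^i_t=Q_t(\omega^0,\omega^i)$, where $Q$ is progressive for $(\mathcal F^0_t\otimes\mathcal F^1_t)$. She chooses a deviation $\alpha^i_t\in[-M,M]$. Her accumulated deviation, her metered load and the average load are
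\[
S^i_t=s_0(\omega^i)+\int_0^t\alpha^i_u\,du,\qquad X^i_t=Q^i_t+\alpha^i_t,\qquad \Xb_t=\frac1n\sum_jX^j_t,
\]
with $s_0$ measurable for $\mathcal F^1_0$.

The demand $Q^{st}$ of the standard consumers and the activation indicator $J^\theta\in\{0,1\}$ are $(\mathcal F^0_t)$-progressive. In \cite{ACDZ}, $J^\theta$ equals one for a time $\theta$ after each jump of a Poisson process; here its law is arbitrary. The price is $p_t(x)=p(\pi Q^{st}_t+(1-\pi)x)$, with $\pi\in[0,1)$. The contracted load is $\bar q_t=\E[Q_t]+\bar\alpha$, with $\bar\alpha$ a constant. For a control path $a$ with accumulated deviation $S^{i,a}$, and an average load path $x$, the realised cost is
\begin{align*}
\Gamma^i(a,x)=\int_0^T\Big(&g(a_t,S^{i,a}_t,Q^i_t)+l(Q^i_t+a_t)+(Q^i_t+a_t)p_t(x_t)\\
&+J^\theta_t(Q^i_t+a_t-\bar q_t)f(x_t-\bar q_t)\Big)dt+h(S^{i,a}_T).
\end{align*}

\begin{Assumption}\label{ass}
\begin{enumerate}
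\item $Q$, $Q^{st}$ and $s_0$ are bounded, and $M<\infty$.
\item $g,l,h$ are of class $C^2$ and $h$ is convex. For some $A>0$ and every $q$, the map $(a,s)\mapsto g(a,s,q)+l(q+a)-\frac A2a^2$ is convex.
\item $p$ and $f$ are nondecreasing and locally Lipschitz.
\end{enumerate}
\end{Assumption}

Let $m\ge1$, $\sigma>0$, $\delta=T/m$, $t_k=k\delta$ and $I_k=(t_{k-1},t_k]$. At time $t_k$ the operator publishes
\[
Y_k=Z_k+\sigma\xi_k,\qquad Z_k=\frac1\delta\int_{I_k}w_t\sum_{j=1}^nX^j_t\,dt .
\]
The $\xi_k$ are independent standard normal variables, independent of $\omega$. The weight $w$ is $(\mathcal F^0_t)$-progressive with values in $[0,1]$. The choice $w=1$ publishes the load at all times, and $w=J^\theta$ publishes it only during activations. Bills are settled at time $T$, so they give no further information.

A \emph{strategy} of consumer $i$ is a $[-M,M]$-valued function of $(t,\omega^0,\omega^i,Y)$ which, on each $I_k$, is progressive for $\mathcal F^0_t\otimes\mathcal F^i_t\otimes\mathcal Y_{k-1}$. Here $\mathcal Y_k$ is generated by $Y_1,\dots,Y_k$, and is trivial for $k\le0$. A profile $\alpha$ determines the readings recursively. The law of $(\omega,Y)$ on $\Omega\times\mathbb R^m$ is
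\begin{equation}\label{law}
\P^\alpha(d\omega,dy)=\rho_m\,\P(d\omega)\,dy,\qquad \rho_k=\prod_{1\le r\le k}\varphi_\sigma\big(y_r-Z_r(\omega,y_1,\dots,y_{r-1})\big),
\end{equation}
where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Consumer $i$ minimises $J^i_n(\alpha)=\E^\alpha[\Gamma^i(\alpha^i,\Xb)]$.

\begin{Definition}
A profile $\alpha$ is an $\eps$-Nash equilibrium if $J^i_n(\gamma,\alpha^{-i})\ge J^i_n(\alpha)-\eps$ for every $i$ and every strategy $\gamma$ of consumer $i$. It is exact if $\eps=0$.
\end{Definition}

A deviation changes the readings, and the other consumers react to them.

\section{The mean-field game and the convergence of equilibria}

Assumption \ref{ass} is in force. The constants $C$ depend on the model, but not on $n,m,\sigma,w,\eps$ or the strategies.

\subsection{Formulation of the representative consumer problem}

A \emph{mean-field equilibrium} is a progressive $[-M,M]$-valued process $\alpha^\star$ on $\Omega^0\times\Omega^1$ which minimises $\E[\Gamma^1(\cdot,\widehat X)]$ among such processes, where $\widehat X_t=\int(Q_t+\alpha^\star_t)\,d\P^1$. Its cost is denoted by $V$. We also write $\alpha^\star$ for the profile $\alpha^{\star,i}=\alpha^\star(\omega^0,\omega^i)$.

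Let $|\cdot|_1$ and $|\cdot|_2$ be the norms of $L^1(0,T)$ and $L^2(0,T)$, and let $\|a\|^2=\E|a|_2^2$. Fix $K\ge1$ bounding all possible loads. The total tariff
\[
\Pi_t(x)=p_t(x)+J^\theta_tf(x-\bar q_t)
\]
is nondecreasing and uniformly Lipschitz on $[-K,K]$. Put $\Psi_t(x)=\int_0^x\Pi_t(x')\,dx'$. The cost of a consumer who faces a given tariff path $P$ is
\[
L^i(a,P)=\int_0^T\Big(g(a_t,S^{i,a}_t,Q^i_t)+l(Q^i_t+a_t)+(Q^i_t+a_t)P_t\Big)dt+h(S^{i,a}_T).
\]
The map $L^i(\cdot,P)-\frac A2|\cdot|_2^2$ is convex, and $\Gamma^i(a,x)-L^i(a,\Pi(x))$ does not depend on $a$. On admissible paths,
\begin{equation}\label{lip}
|\Gamma^i|\le C,\qquad |\Gamma^i(a,x)-\Gamma^i(a',x')|\le C\big(|a-a'|_1+|x-x'|_1\big).
\end{equation}
We shall use the Donsker--Varadhan inequality for the relative entropy $\mathcal H$:
\begin{equation}\label{DV}
\int F\,d\mathbb Q'\le\mathcal H(\mathbb Q'|\mathbb Q)+\log\int e^F\,d\mathbb Q .
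\end{equation}

\subsection{Restarted mean-field equilibria}

Fix any profile $\alpha$. Expectations are taken under $\P^\alpha$, and all strategies are viewed as processes on $\Omega\times\mathbb R^m$. Let $\mathcal A^i_k$ be the set of strategies of consumer $i$ which equal $\alpha^i$ on $(0,t_k]$. Let $\mathcal B^i_k\subset\mathcal A^i_k$ consist of those which use no reading $Y_r$ with $r\ge k$. Set
\[
\eta^2=\frac{\kappa+m\log n}{n}.
\]

\begin{Proposition}\label{restart}
For each $0\le k\le m$ there is a profile $\beta^k\in\prod_i\mathcal B^i_k$ with the following property. Let $\Xb^k$ be its average load and $P^k=\Pi(\Xb^k)$. Then, for every $i$ and every $\gamma\in\mathcal A^i_k$,
\begin{equation}\label{VI}
\E\big[L^i(\gamma,P^k)-L^i(\beta^{k,i},P^k)\big]\ge\frac A4\|\gamma-\beta^{k,i}\|^2-C\eta^2 .
\end{equation}
\end{Proposition}

\begin{proof}
For $k=m$ take $\beta^m=\alpha$. Let $k<m$.

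\emph{Step 1: a convex problem.} We use the link between MFG and mean-field control noted in \cite{ACDZ}. On $(t_k,T]$, let $\mathcal P$ be the conditional expectation under $dt\otimes\P^\alpha$ given the progressive $\sigma$-field of $(\mathcal F^0_t\otimes\mathcal Y_{k-1})$. For a profile $\gamma$ with average load $\Xb^\gamma$, put
\[
\mathcal W_k(\gamma)=\E\Big[\frac1n\sum_iL^i(\gamma^i,0)+\int_{t_k}^T\Psi_t\big((\mathcal P\Xb^\gamma)_t\big)dt\Big].
\]
This functional is continuous and strongly convex on $\prod_i\mathcal B^i_k$, a closed bounded convex subset of $L^2$. Let $\beta^k$ be its unique minimiser, and let $P=\Pi(\mathcal P\Xb^k)\1_{(t_k,T]}$.

For $\gamma\in\mathcal B^i_k$, replace $\beta^{k,i}$ by $\beta^{k,i}+\lambda(\gamma-\beta^{k,i})$. As $\mathcal PP=P$, the $\Psi$ term changes by $\frac\lambda n\E\int P(\gamma-\beta^{k,i})\,dt+O(\lambda^2)$. Using the strong convexity of $L^i$ and letting $\lambda\downarrow0$, we get
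\begin{equation}\label{VI0}
\E\big[L^i(\gamma,P)-L^i(\beta^{k,i},P)\big]\ge\frac A2\|\gamma-\beta^{k,i}\|^2 .
\end{equation}

\emph{Step 2: extension to $\mathcal A^i_k$.} Let $\gamma\in\mathcal A^i_k$, and let $\gamma'_t$ be the conditional expectation of $\gamma_t$ given $(\omega^0,\omega^i)$ and $\mathcal Y_{k-1}$. It equals $\alpha^i_t$ for $t\le t_k$. For $t\in I_j$ with $j>k$, \eqref{law} gives the version
\[
\gamma'_t=\frac{\int\gamma_t\,\rho_{j-1}\prod_{\max(k,1)\le r<j}dy_r\;d\P^{-i}}{\int\rho_{k-1}\,d\P^{-i}},
\]
where $\P^{-i}$ is the law of the other private noises. The densities depend on $\omega$ only up to time $t_{j-1}$, so $\gamma'\in\mathcal B^i_k$ by Fubini's theorem. The variables $Q^i$, $S^i_0$, $P$ and $\beta^{k,i}$ are measurable for the conditioning. Jensen's inequality therefore gives
\[
\E L^i(\gamma,P)\ge\E L^i(\gamma',P)+\tfrac A2\|\gamma-\gamma'\|^2 .
\]
Add \eqref{VI0} for $\gamma'$. Since $\gamma-\gamma'$ is orthogonal to $\gamma'-\beta^{k,i}$, we obtain \eqref{VI0} for $\gamma$.

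\emph{Step 3: a law of large numbers.} For $t>t_k$ let
\[
F_t=\Xb^k_t-\int\Xb^k_t\,d\P^1\cdots d\P^n,
\]
where $(\omega^0,y)$ is frozen in the integral. Let $\mathbb Q=\P\otimes\mathcal N(0,\sigma^2+K^2n^2)^{\otimes m}$. Under $\mathbb Q$ the loads are independent given $(\omega^0,Y)$. Hoeffding's inequality thus gives $\int\exp(nF_t^2/(6K^2))\,d\mathbb Q\le2$. Since $|Z_r|\le Kn$, the chain rule for entropy gives
\[
\mathcal H(\P^\alpha|\mathbb Q)\le\frac m2\log\Big(1+\frac{K^2n^2}{\sigma^2}\Big)\le\kappa+m\log(Kn).
\]
By \eqref{DV}, $\E F_t^2\le C\eta^2$. The process $\Xb^k-F$ lies in the range of the orthogonal projection $\mathcal P$. Hence $\|(P^k-P)\1_{(t_k,T]}\|\le C\eta$. Replacing $P$ by $P^k$ in \eqref{VI0} costs at most $C\eta\|\gamma-\beta^{k,i}\|$, and Young's inequality gives \eqref{VI}.
\end{proof}

\begin{Proposition}\label{mfg}
There is a unique mean-field equilibrium, and $\beta^0=\alpha^\star$. For all $m,\sigma,w$, the profile $\alpha^\star$ is a $C/n$-Nash equilibrium.
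\end{Proposition}

\begin{proof}
The problem of minimising $\mathcal W_0$ is symmetric and does not involve $\alpha$. Its unique solution thus has the form $\beta^{0,i}=\alpha^\star(\omega^0,\omega^i)$, and $\mathcal P\Xb^0=\widehat X$. By \eqref{VI0}, $\alpha^\star$ is a mean-field equilibrium. Conversely, for any mean-field equilibrium and $P=\Pi(\widehat X)$, convexity of $\Psi_t$ gives
\begin{equation}\label{opt}
\mathcal W_0(\gamma)-\mathcal W_0(\alpha^\star)\ge\frac1n\sum_i\E\big[L^i(\gamma^i,P)-L^i(\alpha^{\star,i},P)\big]\ge0 .
\end{equation}
This proves uniqueness.

Conditional independence gives $\|\Xb^0-\widehat X\|^2\le C/n$. So for $k=0$, \eqref{VI} holds with $1/n$ in place of $\eta^2$. Applied under the law of $(\gamma,\alpha^{\star,-i})$, it yields $\E\Gamma^i(\gamma,\Xb^0)\ge J^i_n(\alpha^\star)-C/n$. The true average load differs from $\Xb^0$ by at most $2M/n$, and we conclude by \eqref{lip}.
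\end{proof}

\subsection{Convergence of all Nash equilibria}

Define $D(\alpha)^2=\frac1n\sum_i\E^\alpha|\alpha^i-\alpha^{\star,i}|_2^2$. By \eqref{lip}, this distance controls the costs:
\begin{equation}\label{cost}
\frac1n\sum_i|J^i_n(\alpha)-J^i_n(\alpha^\star)|\le CD(\alpha),\qquad |J^i_n(\alpha^\star)-V|\le\frac C{\sqrt n}.
\end{equation}

\begin{Theorem}\label{main}
Under Assumption \ref{ass} there is a constant $C$ such that, for all $n\ge2$, $m\ge1$, $\sigma>0$ and $w$, every $\eps$-Nash equilibrium satisfies
\begin{equation}\label{bound}
D(\alpha)^2\le Ce^{C\kappa}\Big(\eps+\frac{m\log n}{n}\Big).
\end{equation}
\end{Theorem}

\begin{proof}
Let $G^{k,i}=\Gamma^i(\beta^{k,i},\Xb^k)$, so that $G^i=G^{m,i}$ is the realised equilibrium cost. Put
\[
D_k^2=\frac1n\sum_i\|\beta^{k,i}-\alpha^i\|^2,\qquad R_k^2=\frac1n\sum_i\E|G^i-G^{k,i}|^2 .
\]
Then $D_0=D(\alpha)$ and $R_m=0$. Set $\mathcal I=1/(\sigma^2\delta)$ and $\zeta^2=(1+\mathcal I)\eps+\eta^2$.

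\emph{Step 1: comparison of two restarts.} We claim that for $k<k'$,
\begin{equation}\label{stab}
R_k\le R_{k'}+C\sqrt{t_{k'}-t_k}\,D_k+C\eta .
\end{equation}
Write $\beta^{k',i}-\beta^{k,i}=v^i+u^i$, where $v^i=(\alpha^i-\beta^{k,i})\1_{(t_k,t_{k'}]}$ and $u^i$ is supported in $(t_{k'},T]$. Abbreviate $a=\beta^{k,i}$ and $L=L^i(\cdot,0)$. Apply \eqref{VI} at $k$ to $a+u^i$, and at $k'$ to $a+v^i$. The sum is
\begin{align*}
\frac A2\|u^i\|^2-C\eta^2\le{}&\E\big[L(a+u^i)+L(a+v^i)-L(a)-L(a+u^i+v^i)\big]\\
&+\E\int u^i(P^k-P^{k'})\,dt .
\end{align*}
The bracket is a mixed second difference in two directions with disjoint supports. As $g,l,h$ are $C^2$, it is at most $C|u^i|_1|v^i|_1$. The average over $i$ of the last term is nonpositive, because $\Pi_t$ is nondecreasing. Young's inequality and $|v^i|_1^2\le(t_{k'}-t_k)|v^i|_2^2$ give
\[
\frac1n\sum_i\E|\beta^{k',i}-\beta^{k,i}|_1^2\le C(t_{k'}-t_k)D_k^2+C\eta^2 .
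\]
Now \eqref{stab} follows from \eqref{lip} and the triangle inequality.

\emph{Step 2: the Nash inequality.} Fix $k$ and set
\[
\Delta^i=\beta^{k,i}-\alpha^i,\qquad z^i_r=\frac1{\sigma\delta}\int_{I_r}w_t\Delta^i_t\,dt,\qquad N^i=\sum_{r>k}z^i_r\xi_r .
\]
The variable $z^i_r$ is a function of $(\omega,\xi_1,\dots,\xi_{r-1})$. So the terms of $N^i$ are orthogonal, and
\begin{equation}\label{N}
\E(N^i)^2=\sum_r\E(z^i_r)^2\le\mathcal I\|\Delta^i\|^2 .
\end{equation}
We claim that
\begin{equation}\label{nash}
D_k^2\le C\Big|\frac1n\sum_i\E[N^iG^i]\Big|+C\zeta^2 .
\end{equation}

Let consumer $i$ deviate to $\alpha^i+\lambda\Delta^i$, with $0<\lambda\le1$. By \eqref{law}, the new law has density $\Lambda=\exp(\lambda N^i-\frac{\lambda^2}2\sum_r(z^i_r)^2)$ with respect to $\P^\alpha$. Since $\Lambda-1-\log\Lambda\ge0$ and $\E\Lambda=1$,
\[
\E|\Lambda-1-\lambda N^i|\le-\E\log\Lambda+\frac{\lambda^2}2\sum_r\E(z^i_r)^2\le\lambda^2\mathcal I\|\Delta^i\|^2 .
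\]
Her realised cost becomes $G_\lambda=\Gamma^i(\alpha^i+\lambda\Delta^i,\Xb+\lambda\Delta^i/n)$. It is bounded and satisfies $|G_\lambda-G^i|\le C\lambda|\Delta^i|_2$. By convexity and \eqref{lip},
\[
G_\lambda-G^i\le\lambda\big(L^i(\beta^{k,i},P^m)-L^i(\alpha^i,P^m)\big)+C\lambda/n .
\]
Insert these bounds in the equilibrium condition $-\eps\le\E[\Lambda G_\lambda]-\E G^i$:
\[
-\frac\eps\lambda\le\E\big[L^i(\beta^{k,i},P^m)-L^i(\alpha^i,P^m)\big]+\E[N^iG^i]+C\lambda(1+\mathcal I)\|\Delta^i\|^2+\frac Cn .
\]
Add \eqref{VI} with $\gamma=\alpha^i$ and average over $i$. The terms in $L^i$ combine into $\E\int(\Xb^k-\Xb^m)(P^m-P^k)\,dt\le0$. Taking $\lambda=c/(1+\mathcal I)$ with $c$ small proves \eqref{nash}.

\emph{Step 3: backward induction.} The cost $G^{k,i}$ is a function of $\omega$ and of the $\xi_r$ with $r<k$. Whichever restart defines $z^i_r$, we thus have
\begin{equation}\label{orth}
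\E[z^i_r\xi_rG^i]=\E[z^i_r\xi_r(G^i-G^{k,i})]\qquad\text{for all }k\le r .
\end{equation}
Fix an integer $b\ge1$. Let $B=\lceil m/b\rceil$, $k_j=\min(jb,m)$ and $\Sigma_j^2=\sum_{j'=j}^BR_{k_{j'}}^2$, so that $\Sigma_B=0$. In \eqref{nash} at $k=k_j$, split $N^i$ into the blocks $k_{j'}<r\le k_{j'+1}$, and subtract $G^{k_{j'},i}$ on each block. By \eqref{N} and the Cauchy--Schwarz inequality, $D_{k_j}^2\le C\sqrt{\mathcal I}D_{k_j}\Sigma_j+C\zeta^2$. Hence
\begin{equation}\label{DS}
D_{k_j}\le C\sqrt{\mathcal I}\,\Sigma_j+C\zeta .
\end{equation}
Combine this with \eqref{stab} and $\Sigma_j\le R_{k_j}+\Sigma_{j+1}$. For a constant $C_1\ge1$ independent of $b$,
\begin{equation}\label{rec}
\Sigma_j\le2\Sigma_{j+1}+\frac{C_1\sqrt b}\sigma\,\Sigma_j+C\zeta .
\end{equation}
If $b=1$, we may take $k=r$ in \eqref{orth}. This replaces $\Sigma_j$ by $\Sigma_{j+1}$ on the right of \eqref{DS} and \eqref{rec}.

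If $\sigma\ge2C_1$, choose $b=\lfloor\sigma^2/(4C_1^2)\rfloor$. Then $\Sigma_j\le4\Sigma_{j+1}+C\zeta$, and $B\le1+Cm/\sigma^2\le1+C\kappa$. If $\sigma<2C_1$, choose $b=1$. Then $\Sigma_j\le(2+C_1/\sigma)\Sigma_{j+1}+C\zeta$, and $m\log(2+C_1/\sigma)\le C\kappa$. In both cases $\Sigma_0\le Ce^{C\kappa}\zeta$.

Finally, $1+\mathcal I\le C(1+m\sigma^{-2})\le Ce^{2\kappa}$. So \eqref{DS} at $j=0$ gives \eqref{bound}.
\end{proof}

\paragraph{Decentralisation of the aggregator's problem.}
Suppose that the tariffs are marginal costs, which is the rule proposed in \cite{ACDZ}. The aggregator's criterion is then
\[
\mathcal J_n(\gamma)=\E\Big[\frac1n\sum_iL^i(\gamma^i,0)+\int_0^T\Psi_t(\Xb^\gamma_t)\,dt\Big].
\]
Let $\mathcal J_n^\star$ be its infimum over $[-M,M]^n$-valued controls which are progressive for the filtration of \emph{all} the noises.

\begin{Corollary}\label{cor}
Under Assumption \ref{ass}, every $\eps$-Nash equilibrium satisfies
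\[
\mathcal J_n(\alpha)\le\mathcal J^\star_n+Ce^{C\kappa}\Big(\eps+\frac{m\log n}n\Big)^{1/2}.
\]
\end{Corollary}

\begin{proof}
Let $\gamma$ be a centralised control. Once the other private noises are frozen, $\gamma^i$ is admissible for the representative consumer. So \eqref{opt} holds with $\mathcal J_n(\gamma)$ in place of $\mathcal W_0(\gamma)$, and $\mathcal J_n^\star\ge\mathcal W_0(\alpha^\star)$. By Lipschitz continuity, $\mathcal J_n(\alpha)\le\mathcal W_0(\alpha^\star)+C(D(\alpha)+n^{-1/2})$. Apply Theorem \ref{main}.
\end{proof}

\section{The linear-quadratic case and collusive equilibria}

\subsection{Main assumptions and a preliminary computation}

In our example the contract is active during the day, when demand is predictable. Each consumer privately knows her evening demand.

\begin{Assumption}\label{LQ}
\begin{enumerate}
\item $T=2$, $M=10$, $g(a,s,q)=a^2/2$, $l=h=0$, $s_0=0$, $\pi=0$, $p(x)=f(x)=x$ and $\bar\alpha=-1$.
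\item The common noise is trivial, $Q^{st}=0$ and $J^\theta=w=\1_{[0,1]}$.
\item $\mathcal F^i_t$ is generated by a fair sign $\tau_i\in\{-1,1\}$, the type of consumer $i$, and $Q^i_t=2+\tau_i\1_{t>1}$.
\item $m=2\ell$ is even, so that $\delta=1/\ell$ and $\kappa=\ell\log(1+\sigma^{-2})$.
\end{enumerate}
\end{Assumption}

Assumption \ref{ass} holds. The control $-1$ produces $\Pi(\widehat X)=1$ and is the best response to it. Hence $\alpha^\star\equiv-1$ and $V=3$.

During the day, the running cost is $\frac12(a^i)^2+2a^i\bar a+3a^i+3\bar a+5$, where $\bar a$ is the average control. Its average over the consumers is smallest when all play $-6/5$. A perfect daytime cartel thus saves $1/10$ per consumer relative to the MFG.

Take $n\ge200$ and let $a^\circ=-\frac{3n+3}{3n+2}$. Suppose that each other consumer's control has mean $a^\circ+u$, and that consumer $i$ plays $a^\circ+u+z$. Expanding the square, her expected running cost is
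\begin{equation}\label{stage}
c^\circ+e_1u+\tfrac52u^2+e_2uz+\tfrac{e_3}2z^2,
\end{equation}
where $c^\circ=\frac32+O(1/n)$ and
\[
e_1=\tfrac{3n-3}{3n+2}\in[0.99,1],\qquad e_2=3+\tfrac2n\le3.01,\qquad e_3=1+\tfrac4n\le1.02 .
\]
The profiles below are constant on each $I_k$. By Jensen's inequality, it suffices to consider deviations with the same property. The evening readings are pure noise and will be ignored.

\subsection{Exact Nash equilibria for the $n$-player model}

Here $\sigma\le1/50$ is fixed and constants may depend on it. Write $\mathcal G_k$ for the game which starts at $t_{k-1}$ with the prior distribution of types. We first show that $\mathcal G_\ell$, made of the last daytime period and the evening, has two equilibria with different costs. The reason is that a consumer with high evening demand gains from making the others expect a high price, since they then consume less. She can send this signal by consuming more or, under the opposite convention, by consuming less.

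\begin{Proposition}\label{seed}
Let Assumption \ref{LQ} hold, with $\sigma\le1/50$ fixed, $n$ large and $m\le n^{1/4}$. Then $\mathcal G_\ell$ has two symmetric exact equilibria whose costs differ by $\delta v_\ell$ for each type, where $v_\ell\ge\sigma/(3\sqrt n)$. In both, the daytime controls are $-1+O(n^{-1/4})$ and the expected evening cost is $\frac32+O(n^{-1/2})$.
\end{Proposition}

\begin{proof}
We look for an equilibrium in which consumer $j$ plays $a^\circ+u+d\tau_j$ on $I_\ell$, with $d\in[0,1]$ and $|u|\le1$. All estimates are uniform in $d$. The centred reading is
\[
Y=Y_\ell-n(2+a^\circ+u)=nd\bar\tau+\sigma\xi,\qquad\bar\tau=\frac1n\sum_j\tau_j .
\]

\emph{Step 1: the evening.} Define the following functions of $y$:
\[
\mu=\E[\bar\tau|Y=y],\qquad r=\frac{\Var(\bar\tau|Y=y)}{1-\mu^2},\qquad\varrho=\frac1n+\E[\bar\tau^2|Y=y].
\]
Since $|\bar\tau|\le1$, both $r$ and $\mu^2$ are at most $\varrho$. Also $\|\varrho(Y)\|_{L^4}\le C/n$. As the types are binary and exchangeable, $\E[\bar\tau|\tau_i,Y]=\mu+r(\tau_i-\mu)$. Let the evening loads be $x^j=B_0(Y)+B_1(Y)\tau_j$, where
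\begin{equation}\label{evening}
B_1=\frac1{1+1/n+r},\qquad B_0=\frac{2+\mu}{2+1/n}-B_1\mu .
\end{equation}
Substitution gives $(1+\frac1n)x^i+\E[\frac1n\sum_jx^j|\tau_i,Y]=2+\tau_i$. This is the first-order condition of the strictly convex evening problem. Moreover $|x^j|\le7/2$.

Now let consumer $i$, of type $\tau$, play $a^\circ+u+z$ on $I_\ell$. Any feasible choice has $|z|\le13$. The centred reading is $U+z$, where $U=d\sum_{j\ne i}\tau_j+\sigma\xi$, and she can recover $U$ from it. Put $\tau'=\frac1n\sum_{j\ne i}\tau_j$ and $\nu(U)=\E[\tau'|U]$. She expects the others to contribute
\[
P=\tfrac{n-1}nB_0(U+z)+B_1(U+z)\nu(U)
\]
to the evening price. Her best load is $(2+\tau-P)/(1+2/n)$, which is feasible because $|P|\le7/2$. Her optimal expected evening cost is
\[
H_\tau(z)=\frac{(2+\tau)^2}2-\frac{\E(2+\tau-P)^2}{2(1+2/n)} .
\]
It depends on $d$ but not on $u$. Since $B_0=1-\mu/2+O(\varrho)$, $B_1=1+O(\varrho)$ and $\E\nu(U)=0$,
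\begin{equation}\label{H}
H_\tau(z)=\frac32+\tau-\frac{1+\tau}2\,\E\mu(U+z)+\sum_{k=0}^2\E\big[F_k(U+z)\nu(U)^k\big],
\end{equation}
with functions $F_k$ satisfying $|F_k|\le C\varrho^{1-k/2}$.

\emph{Step 2: smoothing.} For bounded $F$, $j,k\in\{0,1,2\}$ and $|z|\le13$, we claim that
\begin{equation}\label{smooth}
\Big|\frac{d^j}{dz^j}\E\big[F(U+z)\nu(U)^k\big]\Big|\le Cn^{-k/2}\|F(Y)\|_{L^4}.
\end{equation}
Let $\phi$ be the density of $U$, a finite Gaussian mixture. The expectation equals $\int F(y)(\nu^k\phi)(y-z)\,dy$. Its $j$-th derivative is $(-1)^j\E[F(U+z)W]$, where $W=((\nu^k\phi)^{(j)}/\phi)(U)$.

There are polynomials $p_j$, depending only on $\sigma$, such that
\[
\frac{\phi^{(j)}}\phi(U)=\E[p_j(\xi)|U],\qquad\frac{(\nu\phi)^{(j)}}\phi(U)=\E[\tau'p_j(\xi)|U].
\]
As $\nu^2\phi=(\nu\phi)^2/\phi$, the variable $W$ is a polynomial in these quantities, homogeneous of degree $k$ in those containing $\tau'$. Every finite $L^q$ norm of $\tau'$ is $O(n^{-1/2})$. The inequalities of Jensen and H\"older thus give $\|W\|_{L^2}\le Cn^{-k/2}$.

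Shifting $\xi$ by $(z-d)/\sigma$ and using the Cauchy--Schwarz inequality gives $\|F(U+z)\|_{L^2}\le C\|F(U+d)\|_{L^4}$. This is at most $C\|F(Y)\|_{L^4}$, because $Y=U+d$ on the independent event $\{\tau_i=1\}$. Hence \eqref{smooth} holds.

In particular, the sum in \eqref{H} is $O(1/n)$ in $C^2([-13,13])$, and
\begin{equation}\label{Hb}
|H_\tau-\tfrac32-\tau|+|H'_\tau|+|H''_\tau|\le\frac C{\sqrt n},\qquad|H'_{-1}|\le\frac Cn .
\end{equation}

\emph{Step 3: a nontrivial fixed point.} By \eqref{stage}, type $\tau$ minimises
\[
\delta\big(e_2uz+\tfrac{e_3}2z^2\big)+H_\tau(z).
\]
This is strictly convex on $[-13,13]$ for large $n$, since $\delta\ge n^{-1/4}$. The point $z=d\tau$ is critical for both types exactly when
\begin{equation}\label{fix}
2\delta e_3d=\Theta(d):=H'_{-1}(-d)-H'_1(d),\qquad e_2u=e_3d-\frac{H'_{-1}(-d)}\delta .
\end{equation}
By dominated convergence in the formula of Step 2, $\Theta$ is continuous. By \eqref{Hb}, $|\Theta|\le Cn^{-1/2}$, so $\Theta(1)<2\delta e_3$.

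Bayes' formula gives $\mu'(y)=nd\sigma^{-2}\Var(\bar\tau|Y=y)$. This function is even and $U$ is symmetric, so $\Theta(d)=\E\mu'(Y)+O(1/n)$. Take $d_0=\sigma/\sqrt n$ and $\chi=\sqrt n\,\bar\tau$, so that $Y/\sigma=\chi+\xi$. Conditioning also on $|\chi|$, we find
\[
\sigma\sqrt n\,\E\mu'(Y)=\E\Var(\chi|Y)\ge\E\frac{\chi^2}{\cosh^2(\chi(\chi+\xi))}\ge\frac1{300}.
\]
Indeed, the integrand exceeds $1/60$ on $\{\frac12\le|\chi|\le1,\ |\xi|\le1\}$. By the central limit theorem, this event has probability above $1/5$ for large $n$. As $\sigma\le1/50$, we get $\Theta(d_0)>3\sigma/\sqrt n\ge2\delta e_3d_0$ for large $n$.

The first equation of \eqref{fix} therefore has a root, and it satisfies $d_0\le d\le Cn^{-1/4}$. The second gives $e_2u=e_3d+O(n^{-3/4})$, so $\sigma/(4\sqrt n)\le u\le Cn^{-1/4}$. This is the first equilibrium.

\emph{Step 4: the mirror equilibrium.} Let consumer $j$ play $a^\circ-u-d\tau_j$, and use \eqref{evening} with $Y=n(2+a^\circ-u)-Y_\ell$. Write a deviation as $a^\circ-u-z$. Since $\xi$ is symmetric, each type minimises the same function of $z$ as before. So this is also an equilibrium. In \eqref{stage} only the term $e_1u$ changes sign, and the cost is lower by $\delta v_\ell$, with $v_\ell=2e_1u\ge\sigma/(3\sqrt n)$.
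\end{proof}

\begin{Theorem}\label{exact}
Let Assumption \ref{LQ} hold and fix $\sigma\le1/50$. There are $c>0$ and $n_0$, depending on $\sigma$, with the following properties.
\begin{enumerate}
\item If $n\ge n_0$ and $m\le n^{1/4}$, there is a symmetric exact Nash equilibrium with
\[
D(\alpha)^2\ge c\min\Big(1,\frac{e^{\kappa/10}}n\Big).
\]
\item If $m\le n^{1/4}$ and $m/\log n\to\infty$, there are symmetric exact Nash equilibria with $\limsup_nJ^i_n(\alpha)\le V-\frac1{10}+\sigma$.
\end{enumerate}
\end{Theorem}

The second assertion says that the consumers obtain the saving of a perfect daytime cartel, up to $\sigma$.

\begin{proof}
We construct, backwards in $k$, two symmetric equilibria of $\mathcal G_k$, one expensive and one cheap, whose costs differ by $\delta v_k$ for each type. Proposition \ref{seed} covers $k=\ell$. Before period $\ell$ the prescribed controls will not depend on the types. So whatever she does, a consumer learns nothing about the other types, and after any reading at $t_k$, $k<\ell$, she faces $\mathcal G_{k+1}$.

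Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $v=v_{k+1}$, put
\[
u=\min\Big(\frac v{10\sigma},\frac{\sqrt v}{10},\frac15\Big).
\]
Since $e_2\sigma u/v\le0.301<\varphi(0)$, there is $x>0$ with $v\varphi(x)=e_2\sigma u$. The bound $\Phi(-x)\le\sqrt{\pi/2}\,\varphi(x)$ gives
\begin{equation}\label{tail}
v\Phi(-x)\le4\sigma u\le0.4\,v .
\end{equation}

In the expensive equilibrium of $\mathcal G_k$, all play $a^\circ$ and then continue with the expensive equilibrium of $\mathcal G_{k+1}$. This is optimal by \eqref{stage}.

In the cheap one, all play $a^\circ-u$. They continue with the cheap equilibrium if $Y_k\le n(2+a^\circ-u)+\sigma x$, and with the expensive one otherwise. A consumer who adds $z$ to her control pays a constant plus $\delta\psi(z)$, where
\[
\psi(z)=-e_2uz+\tfrac{e_3}2z^2+v\Phi(z/\sigma-x).
\]
The function $\psi$ is convex on $(-\infty,\sigma x]$ and $\psi'(0)=0$. For $z>\sigma x$, \eqref{tail} gives
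\[
\psi(z)\ge\tfrac v2-\tfrac12e_2^2u^2\ge0.45\,v>\psi(0).
\]
Hence $z=0$ is a global minimum, and we have an equilibrium. The new gap is
\begin{equation}\label{gap}
v_k=v+e_1u-\tfrac52u^2-v\Phi(-x)\ge v+\big(e_1-\tfrac12-4\sigma\big)u\ge v+\tfrac25u .
\end{equation}

If $v\ge\sigma^2$, this gives $v_k\ge v+\sigma/25$. If $v\le\sigma^2$, it gives
\[
v_k\ge\Big(1+\frac1{25\sigma}\Big)v\ge e^{\kappa/(8\ell)}v,
\]
because $(1+\frac1{25\sigma})^8\ge3^6(1+\frac1{25\sigma})^2\ge1+\sigma^{-2}$.

There are $\ell-1$ steps. Either the first $\lfloor\ell/2\rfloor$ of them all start with $v\le\sigma^2$, and then $v_1\ge ce^{\kappa/16}/\sqrt n$. Or at least $\ell/2$ of them add $\sigma/25$, and then $v_1\ge\sigma\ell/50$. Since $\ell\le\kappa$, in both cases
\[
\delta v_1\ge c\min\big(1,e^{\kappa/20}/\sqrt n\big).
\]
By \eqref{cost}, one of the two equilibria of $\mathcal G_1$ satisfies the first assertion.

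After $O(\log n)$ steps we have $v\ge4$, so that $u=1/5$. If $m/\log n\to\infty$, \eqref{gap} therefore gives $\liminf\delta v_1\ge\frac1{10}-\frac45\sigma$. The cost of the expensive equilibrium tends to $V$, which proves the second assertion.
\end{proof}

\subsection{Approximate Nash equilibria for larger noise}

When each reading is imprecise, the consumers can instead keep a public account of the savings still promised to them. The account is debited linearly in the reading, as in the incentive schemes of Holmstr\"om and Milgrom \cite{HM}. It is steered to zero by a feedback reminiscent of the coding scheme of Schalkwijk and Kailath \cite{SK}.

\begin{Theorem}\label{approx}
Let Assumption \ref{LQ} hold. There are absolute constants $c,C>0$ such that, for $\sigma\ge1/50$, $n\ge C$ and $\kappa\ge C$, some symmetric $e^{-c\kappa}$-Nash equilibrium satisfies $J^i_n(\alpha)\le V-c$ and $D(\alpha)\ge c$.
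\end{Theorem}

\begin{proof}
Let $\lambda=10^{-4}$ and $x_0=\lambda\ell/(4\sigma^2)$, so that $x_0\ge\lambda\kappa/4$. In period $k\le\ell$ all play $a^\circ-u_k$, where
\begin{gather*}
u_k=\lambda\tanh x_{k-1},\\
\sigma^2x_k=\sigma^2x_{k-1}-e_1u_k+\tfrac52u_k^2-e_2u_k\big(Y_k-n(2+a^\circ-u_k)\big).
\end{gather*}
In the evening they use \eqref{evening} with $d=0$. This ignores the readings, is optimal whatever happened during the day, and costs $\frac32+O(1/n)$.

Let a consumer add $z_k$ in period $k$, and let $\P'$ be the resulting law. Then $\mathcal H(\P'|\P^\alpha)=\E'\sum_kz_k^2/(2\sigma^2)$. By \eqref{stage} and \eqref{DV}, her daytime cost is
\[
c^\circ+\delta\sigma^2\,\E'\Big[x_\ell-x_0+\frac{e_3}{2\sigma^2}\sum_kz_k^2\Big]\ge c^\circ-\delta\sigma^2\big(x_0+\log\E e^{-x_\ell}\big).
\]
Without deviating she pays $c^\circ+\delta\sigma^2(\E x_\ell-x_0)$. Her gain is thus at most
\begin{equation}\label{gain}
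\delta\sigma^2\big(\E x_\ell+\log\E e^{-x_\ell}\big)\le2\delta\sigma^2\,\E[\cosh x_\ell-1].
\end{equation}

Condition on $x_{k-1}=x$, and write $t=\tanh x$ and $b=(e_1u_k-\frac52u_k^2)/\sigma^2$. Then $b$ equals $\lambda t/\sigma^2$ times a factor in $[0.98,1.01]$. We have $(\log\cosh)''\le1$ and $\lambda/\sigma^2\le1/4$. Therefore
\begin{align*}
\E[\cosh x_k\,|\,x_{k-1}=x]&=\cosh(x-b)\exp\Big(\frac{e_2^2u_k^2}{2\sigma^2}\Big)\le\cosh x\,\exp\Big(-tb+\frac{b^2}2+\frac{5\lambda^2t^2}{\sigma^2}\Big)\\
&\le\cosh x\,\exp\Big(-\frac{0.8\,\lambda t^2}{\sigma^2}\Big)\le\Big(1-\frac{\lambda t^2}{2\sigma^2}\Big)\cosh x .
\end{align*}
As $t^2\cosh x\ge\cosh x-1$, the quantity $\E[\cosh x_k-1]$ contracts by the factor $1-\lambda/(2\sigma^2)$ at each step. Hence
\[
\E[\cosh x_\ell-1]\le e^{-2x_0}(\cosh x_0-1)\le\tfrac12x_0e^{-x_0}.
\]
Since $\delta\sigma^2x_0=\lambda/4$, the gain \eqref{gain} is at most $e^{-x_0}\le e^{-\lambda\kappa/4}$.

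If $x_0\ge2$, we also have $\E x_\ell\le(x_0e^{-x_0})^{1/2}\le x_0/2$. The total cost is then at most $V-\lambda/8+O(1/n)$, and \eqref{cost} gives the bound on $D(\alpha)$.
\end{proof}

\end{document}
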